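# Credible Models under Imperfect Correlation: A Sharp Grouping Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is easier to trust when correlated risk factors receive similar weights. Wang, Oh, Wang and Wiens proved such a grouping effect for their expert yielded estimates (EYE) penalty. With $n$ observations, $d$ features and the usual amount of regularization, however, their bound is informative only for correlations within $O(\log d/n)$ of one. We prove a stronger inequality that holds for every differentiable convex loss, every data distribution and every regularization level, with no sign condition. It contains the original theorem, and for typical designs it is smaller by a factor of order $\sqrt n$, so that it covers every fixed correlation. Its confidence level cannot be improved. The proof shows that, in the one direction that matters, the residual of a convex fit may be treated as if it were independent of the difference between two features. This also sharpens the grouping theorems for the elastic net and the ordered weighted LASSO.

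## 1 Introduction

A clinician who sees two nearly interchangeable risk factors receive very different weights has reason to doubt the model. Wang et al. [1] call an accurate linear model *credible* if, within each group of correlated relevant features, it is dense on the features that an expert knows and sparse on the rest. They designed the EYE penalty to produce such models. Their main theorem bounds the gap between two weights in terms of the correlation $\rho$ between the features.

That theorem explains much less than their experiments show. It concerns least squares, while the experiments use the logistic loss. It also needs $\rho$ to approach one as the sample grows and the regularization level $\lambda$ decreases. Behavior at a fixed correlation, such as $0.95$, is studied in [1] by simulation.

This paper contributes:

* a grouping inequality that contains the theorem of [1] and typically improves it by a factor of order $\sqrt n$ (Table 1);
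* extensions to whole groups of known features, to arbitrary fixed designs, and to other penalties;
* proofs of sharpness, together with the threshold at which EYE removes imperfect proxies of known features in a Gaussian model.

**Table 1.** Bounds on the relative gap between two known weights. Columns have norm $\sqrt n$, $\|y\|_2=O(\sqrt n)$, and the failure probability $\alpha$ is fixed. The last column takes $\lambda\asymp\sqrt{\log d/n}\to0$ and $d\to\infty$.

| Result | Setting | Order of bound | Tends to zero when |
|---|---|---|---|
| Wang et al. [1] | least squares, equal signs | $\sqrt{1-\rho}/\lambda$ | $1-\rho\ll\log d/n$ |
| Theorem 3.6 | any fixed design, Gaussian linear model, $eye(\theta^*)=O(1)$ | $\sqrt{1-\rho}\,\big(\frac1{\sqrt\lambda}+\frac1{\lambda\sqrt n}\big)$ | $1-\rho\ll\sqrt{\log d/n}$ |
| Theorem 3.2 with Corollary 3.3(a) | least squares or logistic, any $y$, all but a fraction $\alpha$ of designs | $\sqrt{1-\rho}/(\lambda\sqrt n)$ | every $\rho$ |

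Section 2 discusses earlier work. Section 3 develops the approach and states the results, and Section 4 examines their sharpness in synthetic models. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

Quantitative grouping bounds go back to Zou and Hastie's analysis of the elastic net [2], whose argument is adapted in [1]. Zhou [3] removed the sign condition for the elastic net, so that part of our improvement is not a new idea. Similar worst-case bounds exist for the BerHu penalty [4] and the sparse group LASSO [5]. Extending Bondell and Reich [6], Figueiredo and Nowak [7] show that the ordered weighted LASSO (OWL) ties two weights of equal sign once $\|x_i-x_j\|_2\|y\|_2$ is below the smallest gap between its penalty weights. Zhang and Jia [8] derive an asymptotic grouping statement from oracle inequalities. Our main theorem needs no sparsity, no eigenvalue condition and no lower bound on $\lambda$.

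The quantity we control is the inner product between a feature contrast and a fitted residual. Bellec and Zhang [9] study it through the same rank-one decomposition of the design, and prove asymptotic normality after a debiasing correction for Gaussian designs and squared loss. Our inequality is one-sided, but it holds in finite samples for every distribution and loss considered here.

Closest in spirit is the conditional randomization test [10], from which we borrow the idea of conditioning on everything except one feature. Its distilled version [11] obtains an independent residual by refitting without that feature. We work with the residual of the full fit. To our knowledge, Lemma 3.1, which makes this possible, is new.

Two supporting results use established techniques. Theorem 3.6 uses Gaussian concentration of a penalized fit, as in Bellec and Tsybakov [12]. Theorem 3.7 and Proposition 4.3 follow Wainwright's primal-dual witness method [13].

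## 3 Proposed Approach

We fix notation in 3.1 and locate the loss in the usual argument in 3.2. We give the replacement in 3.3 and apply it in 3.4.

### 3.1 Definition and Notation

The design $X\in\mathbb R^{n\times d}$ has columns $x_1,\dots,x_d$, and $y$ is the response. A fixed vector $r\in[0,1]^d$ encodes expert knowledge. Features in $\mathcal K=\{i:r_i=1\}$ are *known*, and features with $r_i=0$ are *unknown*. Writing $\odot$ for the entrywise product, the EYE norm is

$$eye(\theta)=\|(1-r)\odot\theta\|_1+\sqrt{\|(1-r)\odot\theta\|_1^2+\|r\odot\theta\|_2^2}.$$

The loss $L:\mathbb R^n\to[0,\infty)$ is convex and differentiable, and depends measurably on $y$. For $\lambda>0$, let

$$\hat\theta\in\arg\min_\theta\ L(X\theta)+n\lambda\,eye(\theta),\qquad \hat u=-\nabla L(X\hat\theta).$$

We call $\hat u$ the *residual*. For least squares, $L(v)=\frac12\|y-v\|_2^2$, we have $\hat u=y-X\hat\theta$ and $\|\hat u\|_2\le\|y\|_2$. For the logistic loss, $\|\hat u\|_\infty\le1$. Set

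$$A=\|(1-r)\odot\hat\theta\|_1,\qquad Z=\sqrt{A^2+\|r\odot\hat\theta\|_2^2}.$$

Our bounds hold simultaneously for all minimizers. Those with $Z$ in a denominator refer to nonzero minimizers. For $\alpha\in(0,1)$, let $s_\alpha=\sqrt{2\log(2/\alpha)}$. Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and let $\chi_{k,\alpha}$ be its $(1-\alpha)$-quantile.

The theorem of [1] assumes least squares, centered columns of unit norm, and $\hat\theta_i\hat\theta_j>0$. With $\rho=\langle x_i,x_j\rangle$, it states that

$$\frac{|r_i^2\hat\theta_i-r_j^2\hat\theta_j|}{Z}\le\frac{\sqrt{2(1-\rho)}\,\|y\|_2}{n\lambda}+|r_i-r_j|\Big(1+\frac AZ\Big).\tag{1}$$

### 3.2 A Naïve Approach to Grouping

For two known features, the optimality conditions give

$$n\lambda\,\frac{\hat\theta_i-\hat\theta_j}{Z}=\langle w,\hat u\rangle,\qquad w=x_i-x_j.\tag{2}$$

The Cauchy–Schwarz inequality then yields (1). This step allows for $w$ and $\hat u$ to be parallel, which can happen (Appendix A.5). Yet the inner product of a random direction in $\mathbb R^n$ with a fixed vector is about $\sqrt n$ times smaller. The obstacle is that $\hat u$ is not fixed: it was fitted to data containing $w$, and it may depend strongly on $w$.

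### 3.3 Decoupling the Residual

Let $w\in\mathbb R^n$ be random, and let $G$ be a random vector on which we condition. For a *fixed* $v\in\mathbb R^n$, define

$$Q_\alpha(v)=\min\Big\{q\ge0:\ \Pr(\langle w,v\rangle>q\mid G)\le\tfrac\alpha2,\ \ \Pr(\langle w,v\rangle<-q\mid G)\le\tfrac\alpha2\Big\}.\tag{3}$$

Evaluating this function at $v=\hat u$ ignores the dependence of $\hat u$ on $w$. In one direction, doing so is valid with no correction.

**Lemma 3.1.** *Let $J:\mathbb R^d\to\mathbb R$ be any convex penalty and let $b\neq0$ be fixed. Suppose that $X=X_0+wb^\top$ and that $G$ determines $(X_0,y)$. With conditional probability at least $1-\alpha$, every minimizer $\hat\theta$ of $L(X\theta)+J(\theta)$, with its residual $\hat u$, satisfies*

$$\operatorname{sgn}(b^\top\hat\theta)\,\langle w,\hat u\rangle\le Q_\alpha(\hat u).$$

The idea is to fix the sign and order the violating values of $w$ by the optimal value of the objective. Convexity shows that the residual of any violator also exposes every violator below it. The residual of the highest violator is therefore a single fixed vector that exposes them all.

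The sign cannot be replaced by an absolute value. For least squares with $X=w$, $y=0$ and $J(\theta)=(\theta-1)^2$, the residual is a negative multiple of $w$. By (2), however, the sign in the lemma is the one that grouping requires.

### 3.4 EYE Properties

**EYE groups correlated features, under any loss and any distribution.** This is the main result.

**Theorem 3.2.** *Let $(X,y)$ have any joint distribution, and let $w=x_i-x_j$. Let $G$ determine $y$, the columns other than $i$ and $j$, and $r_j^2x_i+r_i^2x_j$. For every $\lambda>0$, with conditional probability at least $1-\alpha$,*

$$\frac{|r_i^2\hat\theta_i-r_j^2\hat\theta_j|}{Z}\le\frac{Q_\alpha(\hat u)}{n\lambda}+|r_i-r_j|\Big(1+\frac AZ\Big).\tag{4}$$

With $G=(X,y)$ nothing is random, and $Q_\alpha(\hat u)=|\langle w,\hat u\rangle|\le\|w\|_2\|\hat u\|_2$. This recovers (1) without its sign condition. Conditioning on less gives the gain.

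**Corollary 3.3.** *Let $r_i=r_j>0$. In each case below, (4) holds with the stated bound on $Q_\alpha$.*

*(a) Standardized designs. Let $n\ge3$. Fix $y$, the other columns, and $x_i+x_j\ne0$. Draw $(x_i,x_j)$ uniformly from the centered pairs of a given common norm with this sum. Then*

$$Q_\alpha(v)\le\frac{s_\alpha}{\sqrt{n-2}}\,\|w\|_2\|v\|_2 .$$

*In the setting of [1], all but a fraction $\alpha$ of these pairs therefore satisfy (1) with its first term multiplied by $\sqrt{2\log(2/\alpha)/(n-2)}$.*

*(b) Independent observations. Let the rows of $(X,y)$ be independent. Let $G$ consist of $y$, the other columns, $x_i+x_j$ and $(|w_t|)_{t\le n}$, and put $\mu=\mathbb E[w\mid G]$. Then*

$$Q_\alpha(v)\le|\langle\mu,v\rangle|+s_\alpha\|w\odot v\|_2 .$$

*If swapping features $i$ and $j$ preserves the law of each row, then $\mu=0$. For the logistic loss this gives $Q_\alpha(\hat u)\le s_\alpha\|w\|_2$.*

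*(c) Gaussian observations. Let the rows of $(X,y)$ be i.i.d. centered Gaussian with any covariance in which features $i,j$ have unit variance and correlation $\rho<1$. Let $G$ consist of $y$, the other columns and $x_i+x_j$, and let $R$ be the population multiple correlation of $w$ with these variables. Then*

$$Q_\alpha(v)\le\sqrt{2(1-\rho)}\,\big(R\,\zeta+\sqrt{1-R^2}\,\chi_{1,\alpha}\big)\|v\|_2,\qquad \zeta\sim\chi_n.$$

Part (b) covers binary features, such as those in the clinical study of [1]. In part (c), the Cauchy–Schwarz bound is multiplied by roughly $R+\chi_{1,\alpha}/\sqrt n$, where $R$ measures how well the remaining data tell the two features apart.

**EYE exaggerates a true gap only up to the noise level.** In a linear model, the response need not treat the two features symmetrically.

**Corollary 3.4.** *Use least squares with $y=X\theta^*+\varepsilon$, and let $i,j\in\mathcal K$. Let $G$ determine $\varepsilon$, the other columns and $x_i+x_j$. With conditional probability at least $1-\alpha$,*

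$$|\hat\theta_i-\hat\theta_j|\le\max\Big\{|\theta_i^*-\theta_j^*|,\ \frac{Z\,Q_\alpha(\hat u)}{n\lambda}\Big\}.$$

*The bounds on $Q_\alpha$ in Corollary 3.3 apply with $\varepsilon$ in place of $y$.*

**EYE groups many known features at once.** No union bound is needed.

**Theorem 3.5.** *Let $P$ be the orthogonal projection onto a fixed subspace $S$ of vectors supported on $\mathcal K$. Let $G$ determine $y$ and $X(I-P)$. Define*

$$Q^P_\alpha(v)=\min\{q\ge0:\Pr(\|PX^\top v\|_2>q\mid G)\le\alpha\}.$$

*With conditional probability at least $1-\alpha$,*

$$\frac{\|P\hat\theta\|_2}{Z}\le\frac{Q^P_\alpha(\hat u)}{n\lambda}.$$

If $S$ consists of the vectors on $\mathcal K$ that sum to zero within each group, then $\|P\hat\theta\|_2^2$ is the total squared deviation of the known weights from their group means.

**EYE groups features under every fixed design.** Here only the response is random.

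**Theorem 3.6.** *Use least squares with any fixed $X$ and $y\sim N(f,\sigma^2I)$. Put*

$$B=\inf_\theta\Big\{\|f-X\theta\|_2+\sqrt{n\lambda\,eye(\theta)}\Big\}.$$

*With probability at least $1-\alpha$, inequality (4) holds with $\|x_i-x_j\|_2(B+\sigma s_\alpha)$ in place of $Q_\alpha(\hat u)$. The coefficient of $B$ cannot be reduced.*

**EYE discards imperfect proxies of known features.** When $r_i=1$ and $r_j=0$, inequality (1) is trivially true. For that case, [1] shows that an exact copy of a known feature gets zero weight. The next result allows approximate copies.

**Theorem 3.7.** *Let $\mathcal N$ be a nonempty set of unknown features, and let $\tilde u$ be the residual of an EYE fit constrained to $\theta_{\mathcal N}=0$. For $j\in\mathcal N$, take any decomposition $x_j=X_{\mathcal K}\beta_j+\xi_j$. Then*

$$\|\hat\theta_{\mathcal N}\|_1\le2Z\,(\Gamma-1)_+,\qquad \Gamma=\max_{j\in\mathcal N}\Big(\|\beta_j\|_2+\frac{|\langle\xi_j,\tilde u\rangle|}{n\lambda}\Big).$$

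An exact copy has $\|\beta_j\|_2=1$ and $\xi_j=0$. For a proxy of the average of $m\ge2$ known features, we can take $\|\beta_j\|_2=1/\sqrt m$, which leaves a margin for noise.

**Other penalties gain in the same way.**

**Corollary 3.8.** *Let $w=x_i-x_j$, and let $G$ determine $y$, the other columns and $x_i+x_j$. Each statement below holds with conditional probability at least $1-\alpha$.*

*(a) For the elastic net penalty $\lambda_1\|\theta\|_1+\frac{\lambda_2}2\|\theta\|_2^2$, we have $\lambda_2|\hat\theta_i-\hat\theta_j|\le Q_\alpha(\hat u)$.*

*(b) For the OWL penalty $\sum_l\omega_l|\theta|_{[l]}$ with $\omega_d\ge0$ and $\omega_l-\omega_{l+1}\ge\Delta>0$, if $Q_\alpha(\hat u)<\Delta$ then $\hat\theta_i=\hat\theta_j$.*

The corresponding results in [2, 3, 7] have $\|w\|_2\|y\|_2$ in place of $Q_\alpha(\hat u)$.

## 4 Validation on Synthetic Models

We evaluate the bounds analytically in models of the kind simulated in [1].

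### 4.1 Correlated Blocks

Let the rows of $X$ be i.i.d. centered Gaussian with unit variances, correlation $\rho\in[0,1)$ within blocks, and correlation zero between blocks. Let $y$ depend on $X$ only through $X\theta^*$, where $\theta^*$ is constant on the known features of each block. Given its random parameters, the last synthetic experiment of [1] has this form, with $n=5000$, $\rho=0.95$ and logistic labels.

Let $S$ be a subspace of dimension $k\ge1$ whose vectors are supported on $\mathcal K$ and sum to zero in each block. Define

$$T=\frac{n\lambda\,\|P\hat\theta\|_2}{\sqrt{1-\rho}\;Z\,\|\hat u\|_2},$$

with $T=0$ if $\hat\theta=0$.

**Proposition 4.1.** *For every $n$, $d$, $\lambda$, $\alpha$ and loss $L$, we have $\Pr(T>\chi_{k,\alpha})\le\alpha$.*

For one pair, with $n=5000$ and $\alpha=0.05$, this improves on Cauchy–Schwarz by a factor of about $\sqrt{5000}/1.96\approx36$.

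### 4.2 Varying the Degree of Collinearity

The *one-block model* has $m$ known and $p$ unknown features in a single block. It uses least squares with $y=c\sum_{i\in\mathcal K}x_i+\sigma\varepsilon$, where $c,\sigma>0$ and $\varepsilon$ is independent standard Gaussian noise. Put $\kappa=1+(m-1)\rho$.

**Proposition 4.2.** *(a) Let $L$ be strictly convex, and let $P\ne0$ be as in Theorem 3.5. Fix any $y$, $\lambda$ and $X_0$ such that $X_0P=0$ and zero is not a minimizer for $X_0$. Let $X=X_0+\delta WP$, where $W$ has i.i.d. standard Gaussian entries, and let $G$ be constant. As $\delta\downarrow0$, the probability that the bound of Theorem 3.5 fails tends to exactly $\alpha$.*

*(b) In the one-block model, let $p=0$ and $k=m-1\ge1$. Fix all parameters, with $Z_\infty:=c\sqrt m-\lambda/\kappa>0$. As $n\to\infty$,*

$$T\ \to\ \frac{\lambda}{\lambda+(1-\rho)Z_\infty}\,\chi_{m-1}\quad\text{in distribution.}$$

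When $S$ is spanned by $e_i-e_j$, Theorems 3.2 and 3.5 coincide in these models. Part (a) thus shows that both are exact in the limit of high correlation, at every sample size and for both standard losses. In part (b), a suitable $c$ makes $Z_\infty$ arbitrarily small. Hence the constant cannot be improved for any fixed $\rho$ and $\lambda$.

### 4.3 Varying the Number of Known Factors

**Proposition 4.3.** *In the one-block model, fix $m\ge1$, $\rho$, $c$ and $\sigma$. Let $n,p\to\infty$ with $\log p=o(n)$. For a fixed $C>0$, let $\lambda=C\lambda^*$, where*

$$\lambda^*=\frac{\sigma}{1-\gamma}\sqrt{\frac{2(1-\rho)\log p}{n}},\qquad\gamma=\frac{\rho\sqrt m}{\kappa}<1 .$$

*The probability that EYE sets every unknown weight to zero tends to $1$ if $C>1$ and to $0$ if $C<1$.*

For $m\ge2$, the constant in this threshold vanishes like $\sqrt{1-\rho}$ as $\rho\to1$. For $m=1$, it grows like $1/\sqrt{1-\rho}$. Exact exclusion under perfect correlation is therefore stable when the group has at least two known features, and unstable when it has only one.

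## 5 Discussion & Conclusion

The grouping effect of EYE does not depend on near-perfect correlation or on the squared loss. In the grouping inequality, the fitted residual can be treated as a fixed vector, and this typically saves a factor of order $\sqrt n$.

The results have limitations. The full saving needs randomness in the contrast between the features; for an adversarial design, Theorem 3.6 applies instead. If $\lambda$ is chosen from $M$ candidates using all the data, our guarantee requires replacing $\alpha$ by $\alpha/M$. Proposition 4.2(b) shows that the bound is conservative in low dimension when $(1-\rho)Z\gg\lambda$. Finally, we have studied only the structural half of credibility, and make no claim about predictive performance.

## Appendix

Write $\tau=n\lambda$. Conditional probabilities refer to a regular conditional distribution. The failure events below are projections of Borel sets, so they are measurable after completion.

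### A.1 Optimality Conditions

Let $\hat\theta\ne0$, so that $Z>0$. The vector $z=X^\top\hat u/\tau$ is a subgradient of $eye$ at $\hat\theta$. By the chain rule,

$$z_l=a_lg_l+q_l,\qquad a_l=(1-r_l)\Big(1+\frac AZ\Big),\qquad q_l=\frac{r_l^2\hat\theta_l}{Z},\tag{5}$$

where $g_l=\operatorname{sgn}\hat\theta_l$ if $\hat\theta_l\neq0$, and $g_l\in[-1,1]$ otherwise. In particular $z_{\mathcal K}=\hat\theta_{\mathcal K}/Z$. This gives (2) and, for $P$ as in Theorem 3.5,

$$PX^\top\hat u=\tau P\hat\theta/Z.\tag{6}$$

By (5), $q_l=\phi(z_l,a_l)$, where $\phi(z,a)=\operatorname{sgn}(z)(|z|-a)_+$. This function is nondecreasing in $z$ and 1-Lipschitz in each argument. Therefore

$$q_i-q_j\le(z_i-z_j)_++|r_i-r_j|\Big(1+\frac AZ\Big),\tag{7}$$

and the same holds with $i$ and $j$ exchanged.

### A.2 Ordering Fits by Their Value

Fix $y$ and a convex penalty $J$. A *fit* is a triple $(X,\theta,u)$ in which $\theta$ minimizes $L(X\theta)+J(\theta)$ and $u=-\nabla L(X\theta)$. Let $V(X)$ be the minimum value.

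**Lemma A.1.** *Any two fits $(X,\theta,u)$ and $(X',\theta',u')$ satisfy*

$$\langle u',(X-X')\theta\rangle\ge V(X')-V(X).$$

*Proof.* Optimality gives $X'^\top u'\in\partial J(\theta')$. By convexity,

$$L(X\theta)\ge L(X'\theta')-\langle u',X\theta-X'\theta'\rangle,\qquad J(\theta)\ge J(\theta')+\langle u',X'\theta-X'\theta'\rangle.$$

Add the two inequalities. ∎

**Lemma A.2.** *Let $\pi$ be a probability measure on designs. For each $v\in\mathbb R^n$, let $H_v$ be a Borel set with $\pi(H_v)\le\eta$. Let $\mathcal F$ be a family of fits such that any two members $(X,\theta,u)$ and $(X',\theta',u')$ satisfy*

$$V(X)\le V(X')\ \Longrightarrow\ X\in H_{u'}.$$

*Then the designs occurring in $\mathcal F$ lie in a Borel set of measure at most $\eta$.*

*Proof.* We may assume that $\mathcal F$ is nonempty. Choose fits $(X^{(l)},\theta^{(l)},u^{(l)})$ in $\mathcal F$ whose values tend to the supremum of $V$ over $\mathcal F$. If the supremum is attained, use a constant sequence attaining it.

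Every design $X$ occurring in $\mathcal F$ has $V(X)\le V(X^{(l)})$ for all large $l$. It therefore belongs to $\liminf_l H_{u^{(l)}}$. By Fatou's lemma, this set has measure at most $\eta$. ∎

**Proof of Lemma 3.1.** Condition on $G$, which fixes $X_0$, $y$ and the function $Q_\alpha$. Let $\pi$ be the conditional law of $X$, and put

$$H_v=\{X_0+wb^\top:\langle w,v\rangle>Q_\alpha(v)\}.$$

By (3), $\pi(H_v)\le\alpha/2$. Let $\mathcal F$ consist of all fits $(X_0+wb^\top,\theta,u)$ with $b^\top\theta>0$ and $\langle w,u\rangle>Q_\alpha(u)$.

For two members with $V(X)\le V(X')$, Lemma A.1 gives $(b^\top\theta)\langle u',w-w'\rangle\ge0$. Hence

$$\langle w,u'\rangle\ge\langle w',u'\rangle>Q_\alpha(u'),$$

which means $X\in H_{u'}$. By Lemma A.2, a violation with $b^\top\hat\theta>0$ has probability at most $\alpha/2$.

Replacing $(w,b)$ by $(-w,-b)$ changes neither $X$ nor $Q_\alpha$, and gives the same bound for $b^\top\hat\theta<0$. If $b^\top\hat\theta=0$, the claim holds because $Q_\alpha\ge0$. ∎

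### A.3 General Correlation

**Proof of Theorem 3.2.** The claim is trivial if $r_i=r_j=0$. Otherwise put

$$b=\frac{r_i^2e_i-r_j^2e_j}{r_i^2+r_j^2},\qquad X_0=X-wb^\top.$$

Columns $i$ and $j$ of $X_0$ both equal $(r_j^2x_i+r_i^2x_j)/(r_i^2+r_j^2)$, and its other columns are those of $X$. Thus $G$ determines $X_0$, and Lemma 3.1 applies with $J=\tau\,eye$.

The sign of $b^\top\hat\theta$ is that of $q_i-q_j$. On the event of the lemma, $q_i>q_j$ therefore implies

$$z_i-z_j=\langle w,\hat u\rangle/\tau\le Q_\alpha(\hat u)/\tau,$$

and (7) gives (4). The case $q_i<q_j$ is symmetric, and the case $q_i=q_j$ is trivial. ∎

**Proof of Corollary 3.3.** (a) The vector $w$ is uniform on a sphere in $\{\mathbf 1,x_i+x_j\}^\perp$, a space of dimension $D=n-2$. A coordinate $U$ of a uniform unit vector in $\mathbb R^D$ is symmetric and satisfies

$$\mathbb EU^{2l}=\frac{(2l-1)!!}{D(D+2)\cdots(D+2l-2)}\le\frac{(2l-1)!!}{D^l}.$$

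So $\mathbb Ee^{tU}\le e^{t^2/(2D)}$, and Chernoff's bound gives $\Pr(U>s_\alpha/\sqrt D)\le\alpha/2$. Projecting $v$ onto this space does not increase its norm.

(b) Given $G$, the variables $w_tv_t$ are independent and take values in $\{\pm|w_tv_t|\}$. By Hoeffding's inequality, each tail of $\langle w-\mu,v\rangle$ beyond $s_\alpha\|w\odot v\|_2$ has probability at most $e^{-s_\alpha^2/2}=\alpha/2$. Swapping the two features in row $t$ preserves $G$ and negates $w_t$, so invariance under the swap gives $\mu_t=0$.

(c) Given $G$, we have $w\sim N(\mu,\,2(1-\rho)(1-R^2)I)$, where $\mu=\mathbb E[w\mid G]$ has i.i.d. $N(0,2(1-\rho)R^2)$ entries. Now use $|\langle\mu,v\rangle|\le\|\mu\|_2\|v\|_2$. ∎

**Proof of Corollary 3.4.** The vector $\hat\theta-\theta^*$ minimizes $\frac12\|\varepsilon-X\vartheta\|_2^2+\tau\,eye(\vartheta+\theta^*)$ over $\vartheta$, with residual $\hat u$. Apply Lemma 3.1 to this problem, with response $\varepsilon$ and $b=(e_i-e_j)/2$.

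If $|\hat\theta_i-\hat\theta_j|>|\theta_i^*-\theta_j^*|$, then $b^\top(\hat\theta-\theta^*)$ has the sign of $\hat\theta_i-\hat\theta_j$. The lemma and (2) then give $\tau|\hat\theta_i-\hat\theta_j|/Z\le Q_\alpha(\hat u)$. ∎

### A.4 Groups of Known Features

**Proof of Theorem 3.5.** Condition on $G$ and write $X_0=X(I-P)$. Put $H_v=\{X:\|PX^\top v\|_2>Q_\alpha^P(v)\}$, which has conditional probability at most $\alpha$. Let $\mathcal F$ consist of the EYE fits with $X(I-P)=X_0$, $P\theta\ne0$ and $X\in H_u$. By (6), every violation of the theorem belongs to $\mathcal F$.

Take two members with $V(X)\le V(X')$. Both $PX'^\top u'$ and $P\theta$ are nonzero vectors of $S$. Choose an orthogonal matrix $O$ that is the identity on $S^\perp$ and maps the first vector to a positive multiple of the second.

The matrix $O$ commutes with $P$. It fixes the coordinates outside $\mathcal K$ and preserves the Euclidean norm of those inside, so it preserves $eye$. Consequently $(X'O^\top,O\theta',u')$ is a fit with value $V(X')$. Since $X-X'O^\top$ vanishes on $S^\perp$, Lemma A.1 gives

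$$0\le\langle u',(X-X'O^\top)P\theta\rangle=\langle PX^\top u',P\theta\rangle-\|PX'^\top u'\|_2\|P\theta\|_2 .$$

It follows that $\|PX^\top u'\|_2\ge\|PX'^\top u'\|_2>Q^P_\alpha(u')$. So $X\in H_{u'}$, and Lemma A.2 completes the proof. ∎

### A.5 Fixed Design

**Proof of Theorem 3.6.** Let $\Pi$ be the Euclidean projection onto the closed, convex, symmetric set

$$\mathcal C=\{u:\langle u,X\theta\rangle\le\tau\,eye(\theta)\text{ for all }\theta\}.$$

Optimality gives $\hat u\in\mathcal C$ and $\langle\hat u,X\hat\theta\rangle=\tau\,eye(\hat\theta)$. Hence $\langle y-\hat u,u-\hat u\rangle\le0$ for all $u\in\mathcal C$, which says that $\hat u=\Pi(y)$.

Write $y=f+\varepsilon$ and $\bar u=\mathbb E\hat u\in\mathcal C$. Projections are firmly nonexpansive, so

$$\|\Pi(f+\varepsilon)-\Pi(\varepsilon)\|_2^2\le\langle f,\Pi(f+\varepsilon)-\Pi(\varepsilon)\rangle.$$

By symmetry, $\mathbb E\,\Pi(\varepsilon)=0$. Taking expectations and using Jensen's inequality gives, for every $\theta$,

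$$\|\bar u\|_2^2\le\langle f,\bar u\rangle\le\|f-X\theta\|_2\|\bar u\|_2+\tau\,eye(\theta).$$

Solving this quadratic inequality yields $\|\bar u\|_2\le B$.

For an $\ell$-Lipschitz function $F$, Gaussian concentration [14] states that $\Pr(|F(y)-\mathbb EF(y)|>\ell\sigma s)\le2e^{-s^2/2}$. The function $\langle w,\Pi(\cdot)\rangle$ is $\|w\|_2$-Lipschitz. Thus $|\langle w,\hat u\rangle|\le\|w\|_2(B+\sigma s_\alpha)$ with probability at least $1-\alpha$, and (7) gives the bound.

For sharpness, take centered orthonormal vectors $v_0,v$ and numbers $a,a'\in(0,1)$. Use four known features,

$$x_{1,2}=\sqrt{1-a^2}\,v_0\pm av,\qquad x_{3,4}=\sqrt{1-a'^2}\,v_0\pm a'v.$$

Put $M=(2a^2+2a'^2)^{-1/2}$ and $z=M(a,-a,a',-a')$. Then $\|z\|_2=1$, $X^\top v=z/M$ and $Xz=v/M$.

Let $\sigma=0$ and $f=X\theta^*$, where $\theta^*=(\delta+\tau M^2)z$ and $\delta>0$. The vector $\hat\theta=\delta z$ has residual $\hat u=\tau Mv$, which is parallel to $x_1-x_2$. Since $X^\top\hat u=\tau z$, this vector is optimal. Its relative gap $|\hat\theta_1-\hat\theta_2|/Z$ equals $2aM$. The bound is at most $2a\sqrt{M^2+\delta/\tau}$, which tends to $2aM$ as $\delta\to0$. ∎

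### A.6 Unknown Features

**Proof of Theorem 3.7.** Let $\tilde\theta$ be the constrained minimizer, and put $\tilde z=X^\top\tilde u/\tau$. Optimality gives $\langle\tilde z,\theta\rangle\le eye(\theta)$ whenever $\theta_{\mathcal N}=0$, with equality at $\tilde\theta$. On vectors supported on $\mathcal K$, $eye$ is the Euclidean norm, so $\|\tilde z_{\mathcal K}\|_2\le1$. Therefore $|\tilde z_j|\le\Gamma$ for $j\in\mathcal N$.

Optimality of $\hat\theta$ and convexity of $L$ give

$$\tau\,eye(\hat\theta)-\tau\,eye(\tilde\theta)\le L(X\tilde\theta)-L(X\hat\theta)\le\tau\langle\tilde z,\hat\theta-\tilde\theta\rangle .$$

Let $h=\|\hat\theta_{\mathcal N}\|_1$, which we may assume is positive. Let $\theta'$ be $\hat\theta$ with its entries in $\mathcal N$ set to zero. The last display implies

$$eye(\hat\theta)\le\langle\tilde z,\hat\theta\rangle\le eye(\theta')+\Gamma h.$$

Since $h\le A$, we have $(A-h)^2\le A^2-h^2$. Hence

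$$eye(\theta')\le A-h+\sqrt{Z^2-h^2}\le eye(\hat\theta)-h-\frac{h^2}{2Z}.$$

Together these give $h\le2Z(\Gamma-1)$. ∎

### A.7 Other Penalties

**Proof of Corollary 3.8.** Apply Lemma 3.1 with $b=(e_i-e_j)/2$. By symmetry, it suffices to consider $\hat\theta_i>\hat\theta_j$. In that case $\langle w,\hat u\rangle\le Q_\alpha(\hat u)$.

(a) Optimality gives $\langle w,\hat u\rangle=\lambda_1(g_i-g_j)+\lambda_2(\hat\theta_i-\hat\theta_j)$, where $g$ is a subgradient of the $\ell_1$ norm. Since $g_i\ge g_j$, the claim follows.

(b) The OWL penalty is the maximum of $\langle g,\theta\rangle$ over the signed permutations $g$ of $\omega$. So $X^\top\hat u$ is a convex combination of the maximizers at $\hat\theta$. Each maximizer has $g_i\ge g_j$, since otherwise exchanging these entries would increase the inner product. Thus $g_i-g_j\ge\big||g_i|-|g_j|\big|\ge\Delta$, and $Q_\alpha(\hat u)\ge\langle w,\hat u\rangle\ge\Delta$. ∎

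### A.8 Synthetic Models

**Proof of Proposition 4.1.** The covariance $\Sigma$ of a row satisfies $\Sigma P=(1-\rho)P$. Hence $XP$ is independent of $X(I-P)$. Since $P\theta^*=0$, it is independent of $G=(y,X(I-P))$. Given $G$, we therefore have $PX^\top v\sim N(0,(1-\rho)\|v\|_2^2P)$, so that $Q^P_\alpha(v)=\sqrt{1-\rho}\,\chi_{k,\alpha}\|v\|_2$. Apply Theorem 3.5. ∎

**Proof of Proposition 4.2.** (a) Fix $W$. The minimizers are bounded, because $\tau\,eye(\hat\theta)\le L(0)$. As $\delta\to0$, each of their limit points $\theta_0$ is a minimizer for $X_0$. Hence all minimizers are nonzero for small $\delta$.

By strict convexity of $L$, the minimizers for $X_0$ share one fitted vector, and so one residual $u_0$. It is nonzero, since $\langle u_0,X_0\theta_0\rangle=\tau\,eye(\theta_0)>0$. Continuity of $\nabla L$ gives $\hat u\to u_0$. By (6),

$$\frac{\tau\|P\hat\theta\|_2}{\delta Z\|\hat u\|_2}=\frac{\|PW^\top\hat u\|_2}{\|\hat u\|_2}\ \longrightarrow\ \frac{\|PW^\top u_0\|_2}{\|u_0\|_2}.$$

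The limit has the continuous law $\chi_k$, where $k=\dim S$. As $Q_\alpha^P(v)=\delta\chi_{k,\alpha}\|v\|_2$, the failure probability tends to $\alpha$.

(b) Here $\theta^*=c\mathbf 1$. The objective divided by $n$ converges locally uniformly, up to a constant, to

$$\tfrac12(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)+\lambda\|\theta\|_2.$$

This function has the unique minimizer $\theta_\infty=Z_\infty\mathbf 1/\sqrt m$. By convexity, $\hat\theta\to\theta_\infty$ and $Z\to Z_\infty$ in probability. Put $u_\infty=y-X\theta_\infty$. Substituting $\hat u=u_\infty-X(\hat\theta-\theta_\infty)$ into (6) gives

$$\Big(\frac\lambda ZI+\frac{PX^\top XP}{n}\Big)\sqrt n\,P\hat\theta=\frac{PX^\top u_\infty}{\sqrt n}-\frac{PX^\top X(I-P)}{\sqrt n}(\hat\theta-\theta_\infty).$$

The last term tends to zero in probability, because $XP$ and $X(I-P)$ are centered and independent. On $S$, the matrix on the left tends to $(\lambda/Z_\infty+1-\rho)I$.

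The vector $u_\infty$ is independent of $XP$, so $\|PX^\top u_\infty\|_2/\|u_\infty\|_2\sim\sqrt{1-\rho}\,\chi_{m-1}$. Finally, $\|\hat u\|_2/\sqrt n$ and $\|u_\infty\|_2/\sqrt n$ have the same positive limit. Slutsky's theorem gives the claim. ∎

**Proof of Proposition 4.3.** Let $\mathcal N$ be the set of all unknown features. Gaussian conditioning gives $x_j=X_{\mathcal K}\beta+\xi_j$ for $j\in\mathcal N$, where

$$\beta=\frac\rho\kappa\mathbf 1,\qquad\|\beta\|_2=\gamma,\qquad \xi_j=\sqrt{1-\rho}\;g_j+\sqrt{\rho(1-\rho)/\kappa}\;g_0 .$$

Here $g_0$ and the $g_j$ are independent standard Gaussian vectors, independent of $(X_{\mathcal K},y)$.

For $n\ge m$, the constrained minimizer $\tilde\theta$ is almost surely unique, and it depends only on $(X_{\mathcal K},y)$. Since $m$ is fixed and $\lambda\to0$, we have $\tilde\theta_{\mathcal K}\to c\mathbf 1$ and $\|\tilde u\|_2/\sqrt n\to\sigma$ in probability.

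The variables $\langle g_j,\tilde u\rangle/\|\tilde u\|_2$ are i.i.d. standard Gaussian. Their maximum and their maximum absolute value over $\mathcal N$ are both $(1+o_P(1))\sqrt{2\log p}$, while the corresponding variable for $g_0$ is $O_P(1)$. Consequently, in probability,

$$\max_{j\in\mathcal N}\frac{\langle\xi_j,\tilde u\rangle}{\tau}\to\frac{1-\gamma}{C},\qquad \max_{j\in\mathcal N}\frac{|\langle\xi_j,\tilde u\rangle|}{\tau}\to\frac{1-\gamma}{C}.$$

If $C>1$, then $\Gamma\to\gamma+(1-\gamma)/C<1$. Theorem 3.7 gives $\hat\theta_{\mathcal N}=0$ with probability tending to one.

Now let $C<1$. With probability tending to one, $\tilde\theta\ne0$ and $X_{\mathcal K}^\top\tilde u/\tau=\tilde\theta_{\mathcal K}/\|\tilde\theta_{\mathcal K}\|_2$, which converges to $\mathbf 1/\sqrt m$. Therefore

$$\max_{j\in\mathcal N}\frac{\langle x_j,\tilde u\rangle}{\tau}\to\gamma+\frac{1-\gamma}C>1 .$$

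A minimizer with $\hat\theta_{\mathcal N}=0$ would equal $\tilde\theta$ and have $A=0$. By (5), it would satisfy $|\langle x_j,\tilde u\rangle|\le\tau$ for every $j\in\mathcal N$. The probability that such a minimizer exists thus tends to zero. ∎
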